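# An Exponential Lower Bound for Primal-Dual Policy Learning with the $\mathcal H_\infty$ SDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhao and Dörfler learn control policies by applying one ADMM step per sample to a data-driven semidefinite program (SDP). They prove local linear convergence under strict complementarity and nondegeneracy. This paper determines how good the linear rate can be for their $\mathcal H_\infty$ program, even with noiseless data.

Consider $n\ge3$ states, $n$ inputs, and weights with $Q\succeq I$ and $BR^{-1}B^\top\succeq I$. The regularity conditions hold for almost every state matrix. Whenever they hold, the local rate is at least $1-160n^22^{-n}$ for every fixed penalty, and the base $2$ is sharp. The cause is that the dual solution contains the controllability Gramian $W$ of a single-input system. An exponential bound also holds for bounded regular plants with $Q\succeq I$, at least two inputs, and a uniform frequency-domain margin.

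For bounded regular plants in the first class, let $g$ be an eigenvalue gap of the Riccati solution. The best distance of the rate from one is $\sqrt{\lambda_{\min}(W)}$, up to factors polynomial in $n$ and $1/g$. With unit penalty, the gain can stall for order $g2^n$ steps from arbitrarily accurate warm starts. An explicit trace term in the cost leaves the optimal controller unchanged and gives an iteration bound polynomial in $n$, $1/g$ and the initial distance.

## 1 Introduction

An adaptive controller has little time to compute between two samples. Wang, Zhao and Dörfler [1] therefore replace the repeated solution of a synthesis SDP by a single step of the alternating direction method of multipliers (ADMM). Their method reaches objectives beyond LQR, with $\mathcal H_\infty$ control as the leading example. Its error bound has two terms that vanish for perfect data and a transient $\sigma^t$ with an unspecified $\sigma<1$. Whether cheap steps can replace a full solve on large plants depends on how $\sigma$ behaves as the dimension grows.

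### 1.1 Literature review

ADMM for SDPs [2] converges locally linearly under primal-dual nondegeneracy [3] and under strict complementarity [4, 5]. Both properties are generic among all SDPs [6], which is the justification offered for the regularity assumption in [1]. Genericity gives no estimate of the rate, and control programs form a very thin family of SDPs.

The closest work is that of Kang, Jiang and Yang [4], whose linearization we use. They observe numerically that ADMM is slow when an optimal matrix has a small positive eigenvalue, and partly explain this through their analysis. Other accounts of slow splitting methods concern programs with several solutions [7] or specially constructed instances [8, 9]. Waki and Sebe [10] attribute numerical trouble in $\mathcal H_\infty$ state feedback to a loss of strict feasibility. Our programs have a unique, strictly complementary solution. We know of no earlier exponential lower bound for ADMM that holds for almost every member of a control family and for every fixed penalty.

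Several ingredients are classical: the game Riccati equation [11], the reading of dual variables as covariances [12, 13], and the eigenvalue decay of Gramians with few inputs [14, 15]. Our remedy is an exact regularization in the sense of [16].

### 1.2 Contributions

- For every regular $\mathcal H_\infty$ program with $n\ge3$ states and at least two inputs, we bound the local rate through a single-input Gramian, uniformly in the penalty (Theorem 1). The bound is exponential in $n$ under normalized full actuation (Assumption 2), and for bounded plants with a uniform margin (Corollary 1).
- Under normalized full actuation, almost every plant is regular (Proposition 1). For bounded plants, the bound is tight up to factors polynomial in $n$ and an inverse eigenvalue gap (Theorem 2).
- In the same class, the gain can stall from the first step (Theorem 3). A trace term removes the exponential dependence without changing the optimal gain (Theorem 4).

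Sections 2 and 3 describe the program and the iteration. Section 4 states the results, and Section 5 gives examples. Proofs are collected in the Appendix.

### 1.3 Notation

The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$, and $\dagger$ is the pseudoinverse. For symmetric $H$, let $H^+$ be its projection onto the positive semidefinite cone, and let $H^-=H^+-H$. Spaces of matrices carry the trace inner product.

## 2 Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$
with performance output $(Q^{1/2}x_t,R^{1/2}u_t)$, where $Q,R\succ0$. We take $R=I$ by replacing $B$ with $BR^{-1/2}$. This only rescales the variable $Y$ below and does not affect the iteration.

For $z=(X,Y,\gamma)$ with $X$ symmetric, let
$$
F(z)=\begin{bmatrix}
X&(AX+BY)^\top&XQ^{1/2}&Y^\top&0\\
AX+BY&X&0&0&I\\
Q^{1/2}X&0&\gamma I&0&0\\
Y&0&0&\gamma I&0\\
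0&I&0&0&\gamma I
\end{bmatrix}.
$$
This matrix lies in a space of dimension $N=(4n+m)(4n+m+1)/2$. We study
$$\min_z\ \gamma-\varepsilon\operatorname{Tr}X\quad\text{subject to}\quad F(z)\succeq0,\tag{1}$$
with gain $K=YX^{-1}$. **Unless stated otherwise, $\varepsilon=0$.** This is the bounded-real-lemma program [17] used in [1, Section 5.2].

Let $\mathcal A$ be the linear part of $F$, which is injective, and let $\ell=(-\varepsilon I,0,1)$. A KKT point $(z,S,\Lambda)$ satisfies
$$S=F(z)\succeq0,\qquad \Lambda\succeq0,\qquad \mathcal A^*\Lambda=\ell,\qquad S\Lambda=0.$$

We give the learner noiseless, persistently exciting data. The indirect program of [1] is then (1) at every time, so its Difference-of-Signal and Sim-to-Real Gap are zero. The direct program differs by an invertible change of decision variables and produces the same slacks, multipliers and gains. Any tracking bound for noisy data must also cover this case.

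## 3 The Primal-Dual Algorithm

Fix a penalty $\rho>0$. Put $S_t=H_t^+$ and $\Lambda_t=\rho H_t^-$. With the multiplier sign used in the appendix of [1], the algorithm is
$$
z_{t+1}=\arg\min_z\ \langle\ell,z\rangle+\frac\rho2\big\|F(z)-H_t^+-H_t^-\big\|_F^2,\qquad H_{t+1}=F(z_{t+1})-H_t^-.\tag{2}
$$
The learned gain is $K_t=Y_tX_t^{-1}$. Each KKT point gives a fixed point $H^*=S^*-\Lambda^*/\rho$.

**Definition 1 (Local rate).** A number $\varrho\in(0,1)$ is *admissible* if there are $C,r>0$ such that
$$|\gamma_t-\gamma^*|+\|F(z_t)^-\|_F\le C\varrho^t\quad\text{whenever } t\ge1\text{ and }\|H_0-H^*\|_F\le r.$$
The local rate $\sigma(\rho)$ is the infimum of the admissible numbers, or $1$ if there are none.

These are the objective gap and constraint violation bounded in [1, Theorem 1 and Proposition 1]. For constant data, the proofs there supply an admissible $\varrho$. The constants $C$ and $r$ may depend arbitrarily on the plant, so a lower bound on $\sigma(\rho)$ limits every refinement of that analysis.

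**Problem 1.** Determine how $\sup_{\rho>0}(1-\sigma(\rho))$ depends on the plant and its dimension.

## 4 Convergence Analysis

**Assumption 1 (Regularity).** Program (1) has exactly one KKT point, and $S^*+\Lambda^*\succ0$.

Under strict complementarity, primal-dual nondegeneracy is equivalent to uniqueness of the primal and dual solutions [6]. Thus this is [1, Assumption 3] for constant data.

**Assumption 2 (Normalized full actuation).** $m=n$, $Q\succeq I$, $BB^\top\succeq I$ and $A\ne0$.

In results that use Assumption 2, the positive constants $c,C$ depend only on an upper bound for $\|A\|,\|B\|,\|Q\|$. In particular, they do not depend on $n$ or $\rho$.

**Definition 2 (Riccati triple).** A triple $(\gamma,\Sigma,L)$ with $\gamma>0$ is a *Riccati triple* if $Z:=\Sigma-\gamma^{-2}I$ is positive semidefinite and singular, $L$ is Schur stable, and
$$(Z+BB^\top)L=A\Sigma,\qquad \Sigma=\Sigma Q\Sigma+L^\top(Z+BB^\top)L.\tag{3}$$
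Given a triple, let $d$ be a unit vector in $\ker Z$, let $g$ be the second smallest eigenvalue of $Z$, and put
$$z^*=(\gamma\Sigma,\,-\gamma B^\top L,\,\gamma),\qquad K^*=-B^\top L\Sigma^{-1},\qquad W=\sum_{k\ge0}L^kdd^\top (L^k)^\top.\tag{4}$$

Here $\Sigma^{-1}$ solves the game Riccati equation, $L$ is the worst-case closed loop in costate coordinates, and $d$ is the most harmful disturbance direction. The second equation in (3) gives $\Sigma\preceq Q^{-1}$, so $g\le\|Q^{-1}\|$.

**Lemma 1 (Structure of the solution).** For every Riccati triple, $z^*$ solves (1). Moreover:

(a) If $n\ge3$ and Assumption 1 holds, there is a triple with $g>0$ and $W\succ0$. The leading $n\times n$ block of $\Lambda^*$ is a positive multiple of $W$.

(b) Under Assumption 2 a triple exists. Every triple then has $\|L\|\le1/2$ and $1\le\gamma^2\le\|Q\|+\|A\|^2$.

Whenever Assumption 1 is imposed, we use the triple from (a). Uniqueness of the multiplier leaves room for only one harmful direction. Strict complementarity then requires this direction to excite all $n$ states through a stable system.

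### 4.1 Local Convergence

**Theorem 1.** Let $n\ge3$ and $m\ge2$, and let Assumption 1 hold. Then, for every $\rho>0$,
$$1-\sigma(\rho)\le4N\,(1+\|L\|^2)\sqrt{\max\{1,\|Q^{-1}\|\}\,\lambda_{\min}(W)}.$$

The proof finds a slow direction in the gain and another in the multiplier. Decreasing $\rho$ speeds up the first and slows down the second. The product of the two resulting bounds does not depend on $\rho$.

**Corollary 1.** Let $n\ge3$, and let Assumption 1 hold.

(a) If Assumption 2 holds and $BB^\top\succeq\beta I$ with $\beta\ge1$, then for every $\rho>0$,
$$1-\sigma(\rho)\le80n^2(4\beta)^{-(n-1)/2}\le160\,n^2\,2^{-n}.$$

(b) Let $m\ge2$, $Q\succeq I$ and $\|A\|,\|B\|\le M$. Suppose that, for some $\delta>0$ and all complex $\zeta$ with $|\zeta|=1$,
$$(\zeta I-A)Q^{-1}(\zeta I-A)^*+BB^\top\succeq\big((\gamma^*)^{-2}+\delta\big)I.\tag{5}$$
Then $1-\sigma(\rho)\le CNe^{-cn}$ for every $\rho>0$, where $c,C>0$ depend only on $M$ and $\delta$.

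Part (a) needs no bound on $A$, and the bound becomes stronger as control becomes cheaper. Condition (5) says that a controller knowing the whole disturbance in advance beats the optimal state feedback by a margin.

The next two results show that the regular case is typical and that the Gramian is the right quantity.

**Proposition 1.** Fix $n=m\ge3$, $Q\succeq I$ and $B$ with $BB^\top\succeq I$. Then Assumption 1 holds for Lebesgue-almost every $A$.

**Theorem 2.** Let $n\ge3$, and let Assumptions 1 and 2 hold. Then
$$\frac{c\sqrt g}{n}\sqrt{\lambda_{\min}(W)}\ \le\ \sup_{\rho>0}\,(1-\sigma(\rho))\ \le\ 67n^2\sqrt{\lambda_{\min}(W)}.$$
The left inequality holds already at $\rho=\sqrt{\lambda_{\min}(W)/g}$.

### 4.2 Stalling of the Learned Gain

The local rate is asymptotic, and the objective gap may be very small before the slow phase begins. The stated goal of [1], however, is that $K_t$ tracks $K^*$. For the gain, the slowdown can be immediate.

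**Theorem 3.** Let $n\ge3$, and let Assumptions 1 and 2 hold. For every $\rho>0$ and $0<\delta\le cg$, there is an initialization with $\|H_0-H^*\|_F\le C\delta$ such that
$$\|K_t-K^*\|_F\ge c\delta\qquad\text{for all }1\le t\le c\rho g\,2^n.$$

Thus, unless $\rho g$ is exponentially small, reducing the gain error by a fixed factor can take exponentially many samples. A more accurate warm start does not prevent this.

### 4.3 Exact Regularization and Global Convergence

The term $-\varepsilon\operatorname{Tr}X$ adds $\varepsilon I$ to the rank-one excitation of the dual Gramian. For $\varepsilon\le1/(2n)$, it changes only the multiplier.

**Theorem 4.** Let $n\ge3$, let Assumption 2 hold, and take a Riccati triple with $g>0$. Set $\varepsilon=1/(2n)$, $\rho=1$ and $\theta=\min\{1/n,g\}$. Then (1) has the unique solution $z^*$ in (4), which is also optimal for $\varepsilon=0$. Let $H_\varepsilon^*$ be the fixed point of (2). For every $H_0$ and $0<\delta<1/2$,
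$$\|K_t-K^*\|_F\le\delta\qquad\text{whenever}\qquad t\ge C\Big(\frac{n^2}{\theta^3}\|H_0-H^*_\varepsilon\|_F+\frac n\theta\log\frac1\delta\Big).$$

The choices of $\varepsilon$ and $\rho$ need no knowledge of $A$. The cost of a step is unchanged.

## 5 Examples

### 5.1 A Ring of $n$ States

Let $B=Q=I$, $n\ge3$ and $0<g\le1/4$. Define
$$Ae_1=\sqrt{\frac{(1+g)(1+2g)}{1-2g}}\,e_2,\qquad Ae_i=\sqrt{1+g}\,e_{i+1}\quad(1<i<n),\qquad Ae_n=e_1.$$
Then $\|A\|<2$. Substitution verifies (3) with $\Sigma=\operatorname{diag}(\frac12-g,\frac12,\dots,\frac12)$, $\gamma^{-2}=\frac12-g$, and
$$Le_1=\sqrt{\frac{1/4-g^2}{1+g}}\,e_2,\qquad Le_i=\frac{e_{i+1}}{2\sqrt{1+g}}\quad(1<i<n),\qquad Le_n=\frac{e_1}2.$$
Here $d=e_1$, the gap is $g$, and $W$ is diagonal with $\lambda_{\min}(W)\ge\frac34(4+4g)^{1-n}$. Assumption 1 holds by Lemma 3 in the Appendix.

For $g=1/(2n)$, we have $\lambda_{\min}(W)\ge4^{-n}$. Theorem 2 gives $\sup_\rho(1-\sigma(\rho))\ge cn^{-3/2}2^{-n}$. Hence the base $2$ in Corollary 1(a) is sharp.

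For $g=1/4$ and $\rho=1$, Theorem 3 gives a start from which the gain error stays above an absolute constant for $c2^n$ steps. The regularized and unregularized fixed points are at bounded distance, by (15) below. From the same start, the regularized iteration therefore reaches accuracy $\delta$ in $O(n^5+n^2\log(1/\delta))$ steps.

### 5.2 Random Plants with $B=I$

The $\mathcal H_\infty$ experiment of [1] uses $B=I$, a random $A$ and $n=14$. Run times are reported up to $n=40$. The weights are not stated.

Suppose that $A$ has a density. With the weights $Q=I$, $R=10^{-3}I$ of the LQR experiment in [1], Corollary 1 gives $1-\sigma(\rho)<10^{-19}$ almost surely at $n=14$. With $Q=R=I$, the bound is uninformative at $n=14$ and is below $3\cdot10^{-7}$ at $n=40$. These figures are compatible with the performance improvements reported in [1], which concern moderate accuracy in the objective.

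## 6 Conclusion

Under normalized full actuation, the regularity assumption of [1] holds for almost every $\mathcal H_\infty$ problem. Whenever it holds, the local rate is exponentially close to one for every fixed penalty. For bounded plants whose gap $g$ is not too small, an explicit trace term gives polynomial iteration complexity and the same controller. The lower bounds concern iteration (2) on program (1). They do not cover single-input plants, time-varying penalties or congruence preconditioning of the constraint.

## Appendix

### A Two Preliminary Computations

**The iteration.** Let $\mathcal P$ be the orthogonal projector onto $\operatorname{range}\mathcal A$, and let $\mathcal P^\perp=I-\mathcal P$. Take any $\bar S=F(\bar z)$ and any $\bar\Lambda$ with $\mathcal A^*\bar\Lambda=\ell$. Put
$$\bar H=\bar S-\bar\Lambda/\rho,\qquad E_S=H_t^+-\bar S,\qquad E_\Lambda=H_t^--\bar\Lambda/\rho.$$
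Solving the least-squares problem in (2) gives
$$F(z_{t+1})-\bar S=\mathcal P(E_S+E_\Lambda),\qquad H_{t+1}-\bar H=\mathcal PE_S-\mathcal P^\perp E_\Lambda.\tag{6}$$
If $\bar S,\bar\Lambda\succeq0$, then $\langle E_S,E_\Lambda\rangle\le\langle\bar S,\bar\Lambda\rangle/\rho$. Therefore
$$\max\big\{\|H_{t+1}-\bar H\|_F^2,\ \tfrac12\|F(z_{t+1})-\bar S\|_F^2\big\}\le\|E_S\|_F^2+\|E_\Lambda\|_F^2\le\|H_t-\bar H\|_F^2+\tfrac2\rho\langle\bar S,\bar\Lambda\rangle.\tag{7}$$
The same computation for two trajectories shows that $\mathcal T:H_t\mapsto H_{t+1}$ is nonexpansive.

At a strictly complementary KKT point, $H^*=S-\Lambda/\rho$ is nonsingular, so $H\mapsto H^+$ is smooth nearby. Let $\Pi_1$ and $\Pi_0$ project onto the ranges of $S$ and $\Lambda$. Let $\mu_i$ and $\nu_j$ be their positive eigenvalues.

In a common eigenbasis, the derivative $\Gamma$ of $H\mapsto H^+$ acts entrywise [4, Lemma 1]. It multiplies the $\Pi_1$ diagonal block by $1$, the $\Pi_0$ diagonal block by $0$, and each mixed entry by
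$$\Gamma_{ij}=\frac{\rho\mu_i}{\rho\mu_i+\nu_j}.$$
By (6), the derivatives of $H_{t+1}$ and $F(z_{t+1})$ with respect to $H_t$ are
$$\mathcal J=\mathcal P\Gamma+\mathcal P^\perp(I-\Gamma),\qquad \mathcal O=\mathcal P(2\Gamma-I).$$
In particular, $\mathcal J=\mathcal O+I-\Gamma$ and $\|\mathcal J\|\le1$.

**The program.** Split $v=(v_1,\dots,v_5)$ according to the blocks of $F$. Put $a_v=A^\top v_2+Q^{1/2}v_3$ and $b_v=B^\top v_2+v_4$. Then
$$\mathcal A^*(vv^\top)=\big(v_1v_1^\top+v_2v_2^\top+a_vv_1^\top+v_1a_v^\top,\ \ 2b_vv_1^\top,\ \ \|v_3\|^2+\|v_4\|^2+\|v_5\|^2\big).\tag{8}$$

Suppose that $Z\succeq0$ and (3) holds, so that $A^\top L+Q\Sigma=I$. Define
$$r_2=v_2+Lv_1,\quad r_3=v_3+Q^{1/2}\Sigma v_1,\quad r_4=v_4-B^\top Lv_1,\quad r_5=v_5+v_2/\gamma.$$
For $S=F(z^*)$, completing squares gives
$$v^\top Sv=\gamma\big(r_2^\top Zr_2+\|r_3\|^2+\|r_4\|^2+\|r_5\|^2\big).\tag{9}$$
Moreover,
$$a_v=A^\top r_2+Q^{1/2}r_3-v_1,\qquad b_v=B^\top r_2+r_4.\tag{10}$$
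Thus $S\succeq0$ and $\ker S=\operatorname{range}V\oplus U\ker Z$, with the block columns
$$V=(I;\,-L;\,-Q^{1/2}\Sigma;\,B^\top L;\,L/\gamma),\qquad U=(0;\,-I;\,0;\,0;\,I/\gamma).$$
Let $G=\Sigma Q\Sigma+L^\top(BB^\top+\gamma^{-2}I)L\succ0$. For symmetric $\Omega$ and $D$, (8) and (10) yield
$$\mathcal A^*(V\Omega V^\top)=(L\Omega L^\top-\Omega,\,0,\,\operatorname{Tr}G\Omega),\qquad \mathcal A^*(UDU^\top)=(D,\,0,\,\gamma^{-2}\operatorname{Tr}D).\tag{11}$$

If $L$ is Schur stable, put
$$\mathcal W(D)=\sum_{k\ge0}L^kD(L^k)^\top,\qquad \Psi(D)=UDU^\top+V\mathcal W(D)V^\top.$$
The leading block of $\Psi(D)$ is $\mathcal W(D)$, so $\Psi$ is injective. By (11),
$$\mathcal A^*\Psi(D)=(0,0,\psi(D)),\qquad\psi(D)=\gamma^{-2}\operatorname{Tr}D+\operatorname{Tr}G\mathcal W(D).\tag{12}$$

### B Proof of Lemma 1

For a Riccati triple, (9) and (12) show that $z^*$ and
$$\Lambda=\alpha\Psi(dd^\top),\qquad\alpha=1/\psi(dd^\top),\tag{13}$$
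form a KKT point.

*(a)* Let $(z,S,\Lambda)$ be the unique KKT point. Blocks 2 and 5 of $S$ force $\gamma>0$ and $X\succeq I/\gamma$. Put $\Sigma=X/\gamma$, so that $Z\succeq0$.

Write $\Lambda=\sum vv^\top$ with each $v\in\ker S$. Stationarity in $Y$ gives $\sum b_vv_1^\top=0$. Since
$$0=(Sv)_1=X(v_1+a_v)+Y^\top b_v,$$
we get $\sum a_vv_1^\top=-\Lambda_{11}$. Stationarity in $X$ now gives $\Lambda_{22}=\Lambda_{11}$.

We claim that $\Lambda_{11}\succ0$. Suppose that $\Lambda_{11}\xi=0$ with $\xi\ne0$. Since $\ker S=\operatorname{range}\Lambda$, both $\xi^\top v_1$ and $\xi^\top v_2$ vanish on $\ker S$. For $\dot z=(\xi\xi^\top,YX^{-1}\xi\xi^\top,0)$ and every $v$,
$$v^\top(\mathcal A\dot z)v=(\xi^\top v_2)^2-(\xi^\top v_1)^2+2(\xi^\top v_1)\,\xi^\top X^{-1}(Sv)_1.$$
Each term is a product of two linear forms vanishing on $\ker S$. Thus $z\pm h\dot z$ are feasible and optimal for small $h$, contradicting uniqueness.

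Define $L=-\Lambda_{21}\Lambda_{11}^{-1}$. Rows 3 and 5 of $S\Lambda=0$, together with stationarity in $Y$, show that the first block column of $\Lambda$ is $V\Lambda_{11}$. Hence $SV=0$. Row 4 of this identity gives $Y=-\gamma B^\top L$, and row 2 gives the first equation in (3). The identity $\sum a_vv_1^\top=-\Lambda_{11}$ reads $A^\top L+Q\Sigma=I$. Multiplying it by $\Sigma$ gives the second equation.

The Schur complement $\Lambda-V\Lambda_{11}V^\top$ is positive semidefinite, has zero first block row, and is annihilated by $S$. By (9), it equals $UDU^\top$ with $D\succeq0$ and $ZD=0$. Comparing $(2,2)$ blocks gives
$$\Lambda_{11}=L\Lambda_{11}L^\top+D.$$
So the eigenvalues of $L$ lie in the closed unit disc.

Suppose that $Lp=\zeta p$ with $|\zeta|=1$ and $p\ne0$. Then $\Omega=\operatorname{Re}(pp^*)$ satisfies $L\Omega L^\top=\Omega$. By (11), $V\Omega V^\top/\operatorname{Tr}G\Omega$ is a multiplier of rank at most $2$. This contradicts uniqueness, because $\operatorname{rank}\Lambda\ge n\ge3$.

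Thus $L$ is Schur stable and $\Lambda_{11}=\mathcal W(D)$. It follows that $D\ne0$, so $Z$ is singular. Every unit $d\in\ker Z$ gives a multiplier (13). Uniqueness and injectivity of $\Psi$ imply $\dim\ker Z=1$ and $\alpha W=\Lambda_{11}\succ0$.

*(b)* For $s\in[0,1)$, we have $BB^\top-sI\succ0$. The standard LQR equation
$$P=Q+A^\top(P^{-1}+BB^\top-sI)^{-1}A$$
therefore has a unique positive definite solution $P_s$, which is continuous in $s$ [18]. It satisfies $P_s\succeq I+A^\top(I+BB^\top)^{-1}A$. Since $A\ne0$, the positive number $\lambda_{\min}(P_s^{-1})$ is at most some constant smaller than $1$.

By the intermediate value theorem, $\lambda_{\min}(P_s^{-1})=s$ for some $s\in(0,1)$. Then $\gamma=s^{-1/2}$, $\Sigma=P_s^{-1}$ and $L=(Z+BB^\top)^{-1}A\Sigma$ satisfy (3).

For any solution of (3) with $Z\succeq0$, $Q\succeq I$ and $BB^\top\succeq\beta I$,
$$\beta L^\top L\preceq\Sigma-\Sigma^2\preceq I/4.\tag{14}$$
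This gives $\|L\|\le1/2$, and hence stability. Finally, $\gamma^2=\|\Sigma^{-1}\|$ and $\Sigma^{-1}=Q+A^\top(Z+BB^\top)^{-1}A$ give the bounds on $\gamma$. ∎

### C Proof of Theorem 1

The operator $\mathcal J$ need not be normal, and a slow mode need not be visible in $z_t$. The next lemma handles both points. Its trace argument is in the spirit of [19].

**Lemma 2.** Let Assumption 1 hold, with KKT point $(z^*,S,\Lambda)$.

(i) If $0\ne E\in\operatorname{range}\mathcal A$ and $\Pi_0E\Pi_0=0$, then
$$1-\sigma(\rho)\le\frac{8N\operatorname{Tr}(\Lambda ES^\dagger E)}{\rho\|E\|_F^2}.$$

(ii) If $\mathcal A^*E=0$, $\Pi_1E\Pi_1=0$ and $\Pi_0E\Pi_0\ne0$, then
$$1-\sigma(\rho)\le\frac{8N\rho\operatorname{Tr}(\Lambda^\dagger ESE)}{\|\Pi_0E\Pi_0\|_F^2}.$$

*Proof.* Write the right-hand side in either case as $4N\kappa$. We may assume that $4N\kappa<1$.

Let $\mathcal U$ be the span of the eigenvectors of $\Gamma$ that lie in $\ker\mathcal A^*$. It is invariant under the self-adjoint operators $\Gamma$ and $\mathcal P$. Hence $\mathcal U^\perp$ is invariant under $\Gamma$, $\mathcal P$ and $\mathcal J$. Let $\mathcal J_0$ be the restriction of $\mathcal J$ to $\mathcal U^\perp$, and let $s$ be its spectral radius.

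*Step 1: $1-s\le N\kappa$.* We may assume that $s<1$. In case (i), $E\in\mathcal U^\perp$. Normalize $\|E\|_F=1$, so that
$$\kappa=\sum_{\Gamma_{ij}>0}E_{ij}^2\,\frac{1-\Gamma_{ij}}{\Gamma_{ij}}.$$
Let $\tilde E=(I-\mathcal J_0)^{-1}E$. Since $I-\mathcal J=\mathcal P(I-\Gamma)+\mathcal P^\perp\Gamma$, we have $\mathcal P(I-\Gamma)\tilde E=E$ and $\mathcal P^\perp\Gamma\tilde E=0$. Consequently,
$$\langle E,(I-\Gamma)\tilde E\rangle=1,\qquad\langle E,\Gamma\tilde E\rangle=\langle(I-\Gamma)\tilde E,\Gamma\tilde E\rangle.$$
The entries of $E$ vanish where $\Gamma_{ij}=0$. Cauchy–Schwarz in the first identity therefore gives $1\le\kappa\langle(I-\Gamma)\tilde E,\Gamma\tilde E\rangle$. Adding the two identities yields $\langle E,\tilde E\rangle\ge1/\kappa$.

Since $\|\mathcal J_0\|\le1$, the quadratic form of $(I-\mathcal J_0)^{-1}$ is nonnegative. Compute its trace first in an orthonormal basis containing $E$, and then from its eigenvalues:
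$$1/\kappa\le\operatorname{Tr}(I-\mathcal J_0)^{-1}\le N/(1-s).$$

In case (ii), let $E'$ be the projection of $E$ onto $\mathcal U^\perp$. This projection commutes with $\Gamma$ and $\mathcal P$. Thus $\mathcal A^*E'=0$, $\Pi_1E'\Pi_1=0$, and
$$\sum_{\Gamma_{ij}<1}(E'_{ij})^2\frac{\Gamma_{ij}}{1-\Gamma_{ij}}\le\sum_{\Gamma_{ij}<1}E_{ij}^2\frac{\Gamma_{ij}}{1-\Gamma_{ij}}=2\rho\operatorname{Tr}(\Lambda^\dagger ESE).$$
Uniqueness of $\Lambda$ gives $\ker\Gamma\cap\ker\mathcal A^*=\{0\}$. Hence $\Pi_0E'\Pi_0=\Pi_0E\Pi_0$, and $\|E'\|_F\ge\|\Pi_0E\Pi_0\|_F$. The substitution $(\mathcal P,\Gamma)\mapsto(\mathcal P^\perp,I-\Gamma)$ leaves $\mathcal J$ unchanged. The argument for (i) therefore applies to $E'$.

*Step 2: the slow mode is visible.* Let $\hat E$ be a complex eigenvector of $\mathcal J_0$ with eigenvalue $\zeta$, where $|\zeta|=s>3/4$. Suppose that $\mathcal O\hat E=0$. Then $\Gamma\hat E=(1-\zeta)\hat E$, so $\zeta$ is real and $0=\mathcal O\hat E=(1-2\zeta)\mathcal P\hat E$. The real and imaginary parts of $\hat E$ would lie in $\mathcal U$, a contradiction. Thus $\|\mathcal O\mathcal J^t\|\ge c_0s^t$ for some $c_0>0$.

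*Step 3: comparison with an admissible $\varrho$.* Constants in this step may depend on the instance. For $z$ near $z^*$, let $\eta=|\gamma-\gamma^*|+\|F(z)^-\|_F$. Then
$$\langle F(z)^+,\Lambda\rangle=\gamma-\gamma^*+\langle F(z)^-,\Lambda\rangle=O(\eta).$$
Since $F(z)^+$ is bounded and positive semidefinite, $F(z)^+\Pi_0=O(\sqrt\eta)$. Hence $(\mathcal A(z-z^*))\Pi_0=O(\sqrt\eta)$.

The map $\dot z\mapsto(\mathcal A\dot z)\Pi_0$ is injective, because a vector in its kernel makes $z^*\pm h\dot z$ optimal for small $h$. So $z-z^*=O(\sqrt\eta)$. An admissible $\varrho$ therefore gives $F(z_t)-S=O(\varrho^{t/2})$, uniformly for $H_0$ near $H^*$.

Take $H_0=H^*+hE_0$ with $\|E_0\|_F=1$ and $h$ small. All iterates stay within distance $h$ of $H^*$. Summing the Taylor remainders and using $\|\mathcal J\|\le1$ gives
$$F(z_{t+1})-S=h\,\mathcal O\mathcal J^tE_0+O\big((t+1)h^2\big).$$
For large $t$, choose $h=\varrho^{t/4}$. Then $\|\mathcal O\mathcal J^t\|=O((t+1)\varrho^{t/4})$. By Steps 1 and 2, $\varrho\ge s^4\ge1-4N\kappa$. ∎

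We now construct the two directions, with $\Lambda$ given by (13).

*A slow gain direction.* Since $m\ge2$, there is a unit vector $u$ with $d^\top Bu=0$. Let $\xi$ be a unit eigenvector for $\lambda_{\min}(W)$. Put
$$\hat\xi=(\xi,0,0,0,0),\qquad\hat u=(0,Bu,0,u,0),\qquad E=\hat\xi\hat u^\top+\hat u\hat\xi^\top=\mathcal A(0,u\xi^\top,0).$$
Then $\|E\|_F^2=2\|\hat u\|^2$. By (10), $\hat u^\top v=(Bu)^\top r_2+u^\top r_4$. Since $Bu\perp\ker Z$, (9) gives
$$(\hat u^\top v)^2\le\gamma^{-1}\max\{1,1/g\}\,\|\hat u\|^2\,v^\top Sv.$$
Thus $\hat u\in\operatorname{range}S$ and $\hat u^\top S^\dagger\hat u\le\gamma^{-1}\max\{1,1/g\}\|\hat u\|^2$. It follows that $\Pi_0E\Pi_0=0$ and
$$\operatorname{Tr}(\Lambda ES^\dagger E)=\alpha\lambda_{\min}(W)\,\hat u^\top S^\dagger\hat u.$$
Lemma 2(i) yields
$$1-\sigma(\rho)\le4N\,\frac{\alpha}{\gamma\rho}\max\{1,1/g\}\,\lambda_{\min}(W).$$

*A slow multiplier direction.* Let $e$ be a unit eigenvector of $Z$ for $g$. Put $D=de^\top+ed^\top-\tau dd^\top$, with $\tau$ chosen so that $\psi(D)=0$. By (12), $E=\Psi(D)$ satisfies $\mathcal A^*E=0$.

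Since $SV=0$ and $SUd=0$, we have $\Pi_1E\Pi_1=0$ and
$$\operatorname{Tr}(\Lambda^\dagger ESE)=(Ud)^\top\Lambda^\dagger(Ud)\cdot(Ue)^\top S(Ue)\le\gamma g/\alpha.$$
Here we used $\Lambda\succeq\alpha(Ud)(Ud)^\top$ and (9).

The first block of $Ud$ is zero, so the leading block of $\Pi_0E\Pi_0$ is $\mathcal W(D)$. From $D=\mathcal W(D)-L\mathcal W(D)L^\top$ and $\|D\|_F^2\ge2$, we obtain
$$\|\Pi_0E\Pi_0\|_F^2\ge2/(1+\|L\|^2)^2.$$
Lemma 2(ii) yields
$$1-\sigma(\rho)\le4N\,\frac{\gamma\rho}{\alpha}\,g\,(1+\|L\|^2)^2.$$

Take the geometric mean of the two bounds and use $g\le\|Q^{-1}\|$. ∎

### D Proof of Corollary 1

Testing $W$ on a unit vector orthogonal to $d,Ld,\dots,L^{n-2}d$ gives
$$\lambda_{\min}(W)\le\sum_{k\ge n-1}\|L^k\|^2.$$

*(a)* By (14), the sum is at most $\frac43(4\beta)^{1-n}$, and $1+\|L\|^2\le5/4$. For $m=n\ge3$, we have $N\le40n^2/3$. Theorem 1 gives the claim.

*(b)* Let $|\zeta|=1$, $p\in\mathbb C^n$ and $y=(L-\zeta I)p$. Apply $A\Sigma=(Z+BB^\top)L$ and $Q\Sigma=I-A^\top L$ to $p$, and eliminate $\Sigma p$. This gives
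$$\zeta\big[(\zeta I-A)Q^{-1}(\zeta I-A)^*+BB^\top-\gamma^{-2}I\big]p=\big[(\zeta I-A)Q^{-1}A^\top-Z-BB^\top\big]y.$$
By (5), $\|p\|\le\tau\|y\|$ with $\tau=\max\{1,2(1+M)^2/\delta\}$. Hence the resolvent of $L$ has norm at most $2\tau$ on the annulus $1-1/(2\tau)\le|\zeta|\le1$. Since $L$ is Schur stable, Cauchy's formula gives $\|L^k\|\le2\tau(1-1/(2\tau))^{k+1}$. Apply Theorem 1. ∎

### E Proofs of Theorems 2 and 4

**Lemma 3.** Let Assumption 2 hold, and take a Riccati triple with $g>0$. Let $0\le\varepsilon\le1/(2n)$, and suppose that $w:=\lambda_{\min}(W)+\varepsilon>0$. Then (1) with this $\varepsilon$ satisfies Assumption 1, its solution is $z^*$, and
$$\|\mathcal J\|\le1-\frac cn\min\{w/\rho,\ \rho g\}.$$
The positive eigenvalues of $S$ lie in $[cg,C]$, and those of $\Lambda$ lie in $[cw,C]$.

*Proof.* Define
$$\Lambda=\alpha\Psi(dd^\top)+\varepsilon V\mathcal W(I)V^\top,\qquad\alpha=\frac{1-\varepsilon\operatorname{Tr}G\mathcal W(I)}{\psi(dd^\top)}.\tag{15}$$
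By (3) and Lemma 1(b), $G\preceq\Sigma+\gamma^{-2}L^\top L\preceq\frac54I$ and $\mathcal W(I)\preceq\frac43I$. Thus $\varepsilon\operatorname{Tr}G\mathcal W(I)\le5/6$ and $\gamma^{-2}\le\psi(dd^\top)\le8/3$. Consequently, $1/16\le\alpha\le\gamma^2$ and $\operatorname{Tr}\Lambda\le C$. By (11), $\Lambda$ is a multiplier for $z^*$.

The map $T:v\mapsto(v_1,r_2,\dots,r_5)$ and its inverse have norm at most $C$. Moreover,
$$S=\gamma T^\top\operatorname{diag}(0,Z,I,I,I)\,T,\qquad T\Lambda T^\top=\operatorname{diag}\big(\alpha W+\varepsilon\mathcal W(I),\ \alpha dd^\top,\,0,0,0\big).$$
This proves strict complementarity and the eigenvalue bounds.

Put $\vartheta=\min\{w/\rho,\rho g\}\le C$. For symmetric $E$, let $E_1=\Gamma E$, $E_2=(I-\Gamma)E$, and
$$\Delta^2:=\|E\|_F^2-\|\mathcal JE\|_F^2=\|\mathcal P^\perp E_1\|_F^2+\|\mathcal PE_2\|_F^2+2\langle E_1,E_2\rangle.$$
Each mixed entry of $E_2$ is the corresponding entry of $E_1$ times $\nu_j/(\rho\mu_i)\in[c\vartheta,C/\vartheta]$. With $\eta=\Delta/\sqrt\vartheta$, the mixed parts of $E_1$ and $E_2$ therefore have Frobenius norm at most $C\eta$. So do $\mathcal P^\perp E_1$ and $\mathcal PE_2$.

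*Bound on $E_1$.* Write $\mathcal PE_1=\mathcal A\dot z$. Since $\Pi_0E_1\Pi_0=0$, we have $\|(\mathcal A\dot z)\Pi_0\|_F\le C\eta$. Block 5 of $(\mathcal A\dot z)Ud$ is $\dot\gamma d/\gamma$, so $|\dot\gamma|\le C\eta$. Blocks 3 and 4 of $(\mathcal A\dot z)V$ are $Q^{1/2}(\dot X-\dot\gamma\Sigma)$ and $\dot Y+\dot\gamma B^\top L$. Hence $\|\dot X\|_F+\|\dot Y\|_F\le C\sqrt n\,\eta$, and $\|E_1\|_F\le C\sqrt n\,\eta$.

*Bound on $E_2$.* Since $\Pi_1E_2\Pi_1=0$, the matrix $E_2$ is within $C\eta$ of
$$E_0=\Pi_0E_2\Pi_0=V\Omega V^\top+Vf(Ud)^\top+Ud(Vf)^\top+\tau Ud(Ud)^\top,$$
for suitable $\Omega,f,\tau$. Thus $\|\mathcal PE_0\|_F\le C\eta$. So the $X$- and $Y$-components of $\mathcal A^*E_0$ have norm at most $C\eta$, and its $\gamma$-component is at most $C\sqrt n\,\eta$ in absolute value.

By (8), the $Y$-component is $-2B^\top df^\top$. Since $\|B^\top d\|\ge1$, we get $\|f\|\le C\eta$. The $X$-component then gives $\|L\Omega L^\top-\Omega+\tau dd^\top\|_F\le C\eta$, so $\|\Omega-\tau W\|_F\le C\eta$. Hence $E_0$ is within $C\eta$ of $\tau\Psi(dd^\top)$. The $\gamma$-component and (12) give $|\tau|\le C\sqrt n\,\eta$. Since $\|\Psi(dd^\top)\|_F\le C$, we obtain $\|E_2\|_F\le C\sqrt n\,\eta$.

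Together these bounds give $\|E\|_F^2\le Cn\Delta^2/\vartheta$, which proves the estimate on $\mathcal J$. In particular, $H^*$ is an isolated fixed point. The KKT set is convex, so it is a singleton. ∎

*Proof of Theorem 2.* Every $\varrho\in(\|\mathcal J\|,1)$ is admissible, by local contraction and (7). Lemma 3 with $\varepsilon=0$ gives the left inequality. The right one is Theorem 1 with $\|L\|\le1/2$ and $N\le40n^2/3$. ∎

*Proof of Theorem 4.* Lemma 3 gives the claim on $z^*$. It also gives $\|\mathcal J\|\le1-\kappa$ with $\kappa=c\theta/n$, and shows that all eigenvalues of $H^*=H^*_\varepsilon$ have modulus at least $\mu=c\theta$.

We use the representation
$$H^++H^-=\frac1\pi\int_{\mathbb R}\operatorname{Re}\big[I+is(H-isI)^{-1}\big]\,ds.$$
For $\|E\|_F\le\mu/2$, applying the resolvent identity twice gives
$$\|(H^*+E)^+-(H^*)^+-\Gamma E\|_F\le\frac{\|E\|_F^2}{2\pi}\int_{\mathbb R}\frac{|s|\,ds}{(s^2+\mu^2/4)^{3/2}}\le\frac{\|E\|_F^2}{\mu}.$$
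By (6), the linearization error of $\mathcal T$ obeys the same bound. Hence, within radius $r=\mu\kappa/2$, each step multiplies the distance to $H^*$ by at most $1-\kappa/2$.

For $H$ outside this ball, let $H'$ be the point where the segment from $H^*$ to $H$ meets its boundary. Nonexpansiveness gives
$$\|\mathcal TH-H^*\|_F\le\|H-H'\|_F+(1-\kappa/2)r=\|H-H^*\|_F-\mu\kappa^2/4.$$
The ball is therefore reached within $\lceil Cn^2\theta^{-3}\|H_0-H^*\|_F\rceil$ steps.

Finally, $X_t$ and $Y_t$ are blocks of $F(z_t)$, and $X^*\succeq I/\gamma$. By (7), $\|K_{t+1}-K^*\|_F\le C\|H_t-H^*\|_F$ once the latter distance is at most $c$. A further $Cn\theta^{-1}\log(1/\delta)$ steps suffice. ∎

### F Proof of Proposition 1

By Lemma 1(b), each $A\ne0$ has a Riccati triple, with $0\prec\Sigma\preceq Q^{-1}$. Put
$$\Phi=(\Sigma-\lambda_{\min}(\Sigma)I+BB^\top)^{1/2},\qquad\Xi=(\Sigma-\Sigma Q\Sigma)^{1/2}.$$
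By (3), there is an orthogonal $O$ with $L=\Phi^{-1}O\Xi$ and $A=\Phi O\Xi\Sigma^{-1}$. The pairs $(\Sigma,O)$ form a semialgebraic set of dimension $n^2$, and the map $(\Sigma,O)\mapsto A$ is semialgebraic.

Call a pair *bad* if $\Xi$ is singular, $\lambda_{\min}(\Sigma)$ is multiple, or $(L,d)$ is uncontrollable. By Lemma 3, every other pair gives a plant satisfying Assumption 1.

The first two conditions define a null set of $\Sigma$. Fix any other $\Sigma$. Extend $d$ to a basis $f_1=d,f_2,\dots,f_n$, put $\mathcal V_i=\operatorname{span}(f_1,\dots,f_i)$, and let $J$ be the cyclic shift of this basis.

Each component of the orthogonal group can map any complete flag to any other. Each therefore contains an $O$ with $O\Xi\mathcal V_i=\Phi J\mathcal V_i$ for all $i$. For this $O$, we have $\mathcal V_1+L\mathcal V_i=\mathcal V_{i+1}$ for $i<n$, so $(L,d)$ is controllable. The analytic function $O\mapsto\det[d,Ld,\dots,L^{n-1}d]$ thus vanishes only on a null set.

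The bad pairs form a semialgebraic null set, which has dimension less than $n^2$. Semialgebraic maps do not increase dimension [20], so its image is null. ∎

### G Proof of Theorem 3

We construct a feasible point whose gain is wrong and whose objective is nearly optimal. Choose unit vectors $u$ and $\xi$ with $d^\top Bu=0$ and $\xi\perp d,Ld,\dots,L^{n-2}d$. Put
$$\Delta=\sum_{k\ge0}2^k(L^k)^\top\xi\xi^\top L^k.$$
Since $\|L\|\le1/2$,
$$\operatorname{Tr}\Delta\le2,\qquad\Delta\succeq\xi\xi^\top,\qquad L^\top\Delta L\preceq\Delta/2,\qquad d^\top\Delta d\le4\cdot2^{-n}.$$

For $\tau>0$, let
$$z'=z^*+(-\tau\Delta,\ \tau B^{-1}A\Delta+\delta u\xi^\top,\ 0).$$
Fix $v$, and write $s=v^\top S^*v$, $p=v_1^\top\Delta v_1$ and $y=A^\top B^{-\top}r_4-Q^{1/2}r_3$. By (8) and (10),
$$v^\top F(z')v=s+\tau(p-v_2^\top\Delta v_2)+2\tau v_1^\top\Delta y+2\delta(\xi^\top v_1)(u^\top b_v).$$

By (9) and (10), $\|y\|^2\le Cs$ and $(u^\top b_v)^2\le Cs/g$. Splitting $r_2$ along $d$ and $d^\perp$ gives
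$$v_2^\top\Delta v_2\le\tfrac32v_1^\top L^\top\Delta Lv_1+3r_2^\top\Delta r_2\le\tfrac34p+Cs/g+C2^{-n}\|v\|^2.$$
By Young's inequality, the two cross terms are at least $-\tau p/8-C\tau s$ and $-\tau p/8-C\delta^2s/(\tau g)$. Hence
$$v^\top F(z')v\ge\Big(1-\frac{C\tau}g-\frac{C\delta^2}{\tau g}\Big)s-C\tau2^{-n}\|v\|^2.$$

Take $\tau=C_1\delta^2/g$ with $C_1$ large. For $\delta\le cg$ with $c$ small, the bracket is nonnegative and $\tau/\delta$ is as small as needed below. Thus $F(z')\succeq-\eta I$ with $\eta=C\tau2^{-n}$.

The point $z^\circ=(2I,-2B^{-1}A,C_2)$ satisfies $F(z^\circ)\succeq I$ for a large constant $C_2$. Therefore $\bar z=(z'+\eta z^\circ)/(1+\eta)$ is feasible. Since $\sqrt n\,\eta\le C\tau$,
$$\|F(\bar z)-S^*-\delta\mathcal A(0,u\xi^\top,0)\|_F\le C\tau,\qquad\langle F(\bar z),\Lambda^*\rangle=\bar\gamma-\gamma^*\le C\eta.$$

Start at $H_0=F(\bar z)-\Lambda^*/\rho$, so that $\|H_0-H^*\|_F\le C\delta$. Iterating (7) with $\bar H=H_0$ yields
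$$\|F(z_t)-F(\bar z)\|_F^2\le\frac{Ct\eta}\rho\le C\delta^2\,\frac{t}{\rho g2^n}.$$
For $1\le t\le c\rho g2^n$ with $c$ small, it follows that $X_t$ is invertible, $\|X_t\|\le C$, and
$$\|Y_t-K^*X_t-\delta u\xi^\top\|_F\le\delta/2.$$
Hence $\|(K_t-K^*)X_t\|_F\ge\delta/2$, and so $\|K_t-K^*\|_F\ge c\delta$. ∎
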